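# Identifying a Stable Matching from Sample-Mean Rankings: Four Optimal Rates in Gaussian Bandit Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform that observes the rewards in a matching market can identify a stable matching with error probability $\delta$ in $O(\log(1/\delta))$ rounds. Pagare, Bandyopadhyay and Juneja found the optimal constant for one-sided learning with a unique stable matching. We ask whether such guarantees extend to a platform that sees only how each agent ranks its partners by sample mean. We assume independent unit-variance Gaussian rewards and strict preferences, and we require correctness for all real means. The logarithmic rate then fails on every market that needs any samples.

We determine the order of the optimal expected sample complexity of every fixed such market as $\delta\to0$. Under one-sided learning it is $\log^3(1/\delta)$ or $\delta^{-2}$. Under two-sided learning it is $\log^3(1/\delta)$, $\log^5(1/\delta)$, $\delta^{-1}$ or $\delta^{-2}$. The preference orders alone decide the rate, and all four rates occur in markets with a unique stable matching. In the one-sided $\log^3$ case we also find the coefficient up to absolute constants. It is a sum of inverse fourth powers of rank differences.

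## 1 Introduction

Labor platforms often have to match agents who are still finding out what they want. In the bandit model of such markets [7], a match produces a noisy reward, and an agent prefers partners with larger expected reward. Pagare, Bandyopadhyay and Juneja [11] study how many trial matches are needed before a stable matching can be announced with error probability $\delta$. For markets with a unique stable matching, they prove asymptotic lower bounds of the form $T^\star\log(1/\delta)$. Their Anchored Top-Two algorithm attains the bound when only one side learns.

Their platform observes every reward. In the decentralized variant that they sketch, the players keep their rewards but still send a numerical index. Matching mechanisms, however, usually collect only ranked lists. This leads to our question: *how much of the $\log(1/\delta)$ guarantee survives when agents learn privately and report only their current rankings?*

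*Pure exploration in matching markets*: The identification algorithms of [1, 2, 6, 11] all use numerical rewards. Ordinal information has been studied through noiseless comparison queries [3] and through fresh noisy comparisons [8]. Our reports differ from both. They are noisy, but successive reports summarize almost the same data, so a repeated ranking adds little evidence.

*Ranking feedback*: Maran et al. [9] introduced this feedback for a single learner and proved that logarithmic regret is impossible. Two of our lower bounds start from an observation that we recall from their work: with positive probability, the ranking never changes. We know of no earlier fixed-confidence bounds for this feedback, even with one learner.

Our **contributions** concern a fixed Gaussian market with strict preferences that needs samples, as $\delta\to0$. We write $L=\log(1/\delta)$.

- **Lower bounds.** A condition on the preference orders assigns to the market one of the rates $L^3$, $L^5$, $\delta^{-1}$, $\delta^{-2}$. No $\delta$-correct algorithm beats this rate in expectation, even if it is tailored to the market. The stable matching need not be unique.
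- **A matching algorithm.** In each learning model, one algorithm attains the rate of every market without knowing it in advance.
- **An ordinal characteristic time.** In the one-sided $L^3$ case, the coefficient is $\sum_x r(x)^{-4}$ for the best stable matching, up to absolute constants. Here $x$ ranges over the potential blocking pairs and $r(x)$ is a difference of ranks.

*Where the rates come from*: The following account is informal. Two sample means with equal expectation keep their order for $N$ samples with probability about $N^{-1/2}$. Ruling this out costs $\delta^{-2}$, or $\delta^{-1}$ if two agents would have to be misled together.

A third partner ranked between the two can serve as a *ruler*. Its sample mean moves by about $1/n$ at its $n$-th sample, so it stays in a window of width $g$ with probability $e^{-\Theta(1/g)}$. A fresh ruler therefore certifies a window of width $1/L$, and a difference of $1/L$ is significant after $L^3$ samples. A similar balance gives the exponent $1/3$ in one-dimensional trapping problems [4].

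A ruler that has already been sampled $L^3$ times certifies only a window of width $L^{-2}$, which costs $L^5$. Under two-sided learning, the same pair can be the ruler of one agent and the pair being measured by the other. If these roles form a cycle, some ruler is used up before it is needed.

*Roadmap*: Section 2 defines the model and the four classes. Sections 3 and 4 treat one-sided and two-sided learning. Section 5 gives examples and Section 6 concludes. The proofs are in the appendix.

*Limitations*: Rewards are Gaussian, and agents truthfully report the order of their sample means. The constants depend on the market, except where stated. Our algorithm may enumerate stable matchings, and we make no claim about its running time.

## 2 Preliminaries

There are players $p_1,\dots,p_M$ and arms $a_1,\dots,a_K$, with $M\le K$. A *pair* consists of a player and an arm. We view the preferences of an agent as a strict order on the pairs that contain it. A matching is a set of $M$ disjoint pairs. A pair outside the matching *blocks* it if both of its agents prefer it to their current situation, where being unmatched is worst. A matching without a blocking pair is *stable*.

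Under one-sided learning, the players are the *learning agents* and the orders of the arms are known. Under two-sided learning, all agents learn. An instance $\zeta$ gives a mean $\theta^u_x\in\mathbb R$ to every learning agent $u$ and every pair $x$ containing $u$. The means of each agent are distinct and induce its order. Let $\mathcal M_\zeta$ be the set of stable matchings.

In each round the platform samples one pair $x$, and each learning agent $u$ of $x$ receives an independent $\mathcal N(\theta^u_x,1)$ reward. So far this is the Gaussian case of [11]. Let $Y^u_x(n)$ be the average of the first $n$ of these rewards, and let $N_x$ be the current count of $x$. **The platform sees no rewards.** After every round, each learning agent $u$ reports the order of the numbers $Y^u_x(N_x)$ over its pairs with $N_x\ge1$. The platform may randomize. It stops at a time $\tau$ and announces a matching $\hat m$.

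**Definition 1.** An algorithm is *$\delta$-correct* if $\mathbb P_\zeta(\tau<\infty,\ \hat m\notin\mathcal M_\zeta)\le\delta$ for every instance $\zeta$. Let $\mathrm{OPT}_\delta(\zeta)$ be the infimum of $\mathbb E_\zeta[\tau]$ over $\delta$-correct algorithms.

Fix a preference profile and a stable matching $m$. For a matched agent $u$, let $z^u_0$ be its pair in $m$, and let $z^u_1,z^u_2,\dots$ be the pairs that follow in its order. For $r\ge1$ we say that $u$ *objects* to $z^u_r$ with *gap* $r$.

The set $\mathcal B(m)$ of *potential blocking pairs* consists of the pairs outside $m$ to which no agent with known preferences objects. By stability, each $x\in\mathcal B(m)$ has one or two objectors, and they are learning agents. Let $r(x)$ be the largest of their gaps. The pairs with two objectors form the set $\mathcal B_3$ of [11].

The *runner-up graph* of $m$ has the pairs outside $m$ as vertices. It has an arc $z^u_2\to z^u_1$ for each matched learning agent $u$ for which $z^u_2$ exists.

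**Definition 2.** The class of a stable matching $m$ and its rate are as follows.

| Class | Condition on the pairs $x\in\mathcal B(m)$ | Rate |
|---|---|---|
| I | all have $r(x)\ge2$, and the runner-up graph has no directed cycle | $L^3$ |
| II | all have $r(x)\ge2$, and the runner-up graph has a directed cycle | $L^5$ |
| III | some have $r(x)=1$, and each of these has two objectors | $\delta^{-1}$ |
| IV | some pair has $r(x)=1$ and only one objector | $\delta^{-2}$ |

The class of a profile or instance is the smallest class among its stable matchings. We write $\psi_\zeta(\delta)$ for the corresponding rate.

If $\mathcal B(m)=\emptyset$, then $m$ can be announced without sampling. We call an instance *nontrivial* if no stable matching has this property. Finally, put
$$
H(m)=\sum_{x\in\mathcal B(m)}\frac1{r(x)^4},\qquad H(\zeta)=\min\{H(m): m\in\mathcal M_\zeta\text{ has class I or II}\},
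$$
with $\min\emptyset=\infty$.

## 3 One-sided Learning

Here each pair contains only one learning agent. So no pair of $\mathcal B(m)$ has two objectors, and the runner-up graph has no directed path with two arcs. Only classes I and IV occur.

**Theorem 3 (Lower bound).** *Let $\zeta$ be a nontrivial Gaussian instance under one-sided learning with ranking feedback. If $\zeta$ has class IV, then $\liminf_{\delta\to0}\delta^2\,\mathrm{OPT}_\delta(\zeta)>0$. If $\zeta$ has class I, then*
$$
\liminf_{\delta\to0}\frac{\mathrm{OPT}_\delta(\zeta)}{L^3}\ge2^{-22}H(\zeta).
$$

**Rank-and-Squeeze algorithm.** We describe the algorithm, called $\mathtt{RS}$, for both learning models at once. For every profile $R$, fix a stable matching $m(R)$ of smallest class. In class I, choose one with the smallest $H$. Let $Q$ be the number of profiles, and set
$$
\delta_n=\frac{\delta}{2Qn^2},\qquad \Lambda_n=K+\lceil\log(2/\delta_n)\rceil,\qquad n_1=\lceil\sqrt L\rceil .
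$$
To *raise* a pair to $N$ means to sample it until its count is at least $N$.

The algorithm samples every pair once and then repeats the following iteration. At its start, all pairs have a common count $n$, and $R$ denotes the reported profile.

1. If $R$ has class III or IV and has just passed a persistence test, announce $m(R)$.
2. If $R$ has class I or II and $n\ge n_1$, run the squeeze test $(R,n)$. If it passes, announce $m(R)$. Otherwise raise all pairs to the largest current count.
3. Sample every pair once.

**Stopping Rule.** The *persistence test* $(R,s)$ passes if $R$ is reported at each of the common counts $s,s+1,\dots,T(s)$. Here $T(s)=\lceil s/\delta_s\rceil$ if $R$ has class III, and $T(s)=\lceil s/\delta_s^2\rceil$ if $R$ has class IV.

The *squeeze test* $(R,n)$ is a deterministic sampling schedule. It passes if every report made during the schedule equals $R$. For one-sided learning the schedule is as follows. Let $m=m(R)$, $\Lambda=\Lambda_n$ and $b=\lceil nK/\Lambda\rceil$. Treat the players $u$ one after another. For $q=1,2,4,\dots$ with $q<K$, put
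$$
G_q=\{z^u_r\in\mathcal B(m):q<r\le2q\},\qquad N^{(q)}=\lceil875\Lambda^3b/q^4\rceil .
$$

- Raise $z^u_0$ to the largest $N^{(q)}$ with $G_q\neq\emptyset$, if there is one.
- Take the $q$ with $G_q\ne\emptyset$ in decreasing order. For each, raise the pairs of $G_q$ to $N^{(q)}$. Then sample the rulers $z^u_1,\dots,z^u_q$ in round robin, $\lceil\Lambda/q\rceil b$ times each.

**Theoretical Guarantees.** The algorithm matches Theorem 3.

**Theorem 4.** *Under one-sided learning with Gaussian rewards and ranking feedback, $\mathtt{RS}$ is $\delta$-correct. On an instance of class IV it has $\mathbb E_\zeta[\tau]=O(\delta^{-2})$ as $\delta\to0$. On a nontrivial instance of class I it has*
$$
\limsup_{\delta\to0}\frac{\mathbb E_\zeta[\tau]}{L^3}\le2^{15}H(\zeta).
$$

In class I, the quantity $H$ thus takes the place of $T^\star$. The sizes of the reward gaps, which determine $T^\star$, affect the leading term by at most an absolute factor. We have not optimized the constants.

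## 4 Two-sided Learning

A sample of a pair now changes the rankings of both of its agents. This has two consequences. Two objectors give independent evidence, which creates class III. Measuring a pair for one agent spoils it as a ruler for the other, which creates class II.

**Theorem 5 (Lower bound).** *Every nontrivial Gaussian instance $\zeta$ under two-sided learning with ranking feedback satisfies*
$$
\liminf_{\delta\to0}\frac{\mathrm{OPT}_\delta(\zeta)}{\psi_\zeta(\delta)}>0 .
$$

**Rank-and-Squeeze algorithm.** Only the schedule of the squeeze test $(R,n)$ changes. Let $m=m(R)$ and $\Lambda=\Lambda_n$. A *pass* starts from a common count $n'$ and uses a linear order of the pairs outside $m$. Put
$$
b=\lceil n'/\Lambda\rceil,\qquad N=140(MK)^2\Lambda^3b .
$$

- Raise the pairs of $m$ to $N$.
- Take the other pairs in the given order. Raise the current pair to $N$, and then give $\Lambda b$ further samples to every pair that has not been raised yet.

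A pair that has not been raised has count at most $n'+MK\Lambda b\le2MK\Lambda b<N$. So the pass ends at the common count $N$.

In class I, the test is one pass along a topological order of the runner-up graph. In class II, it is a pass along any order followed by a pass along the reverse order. In both cases, every $z^u_2$ precedes $z^u_1$ in some pass.

**Theorem 6.** *Under two-sided learning with Gaussian rewards and ranking feedback, $\mathtt{RS}$ is $\delta$-correct. On every nontrivial instance it has $\mathbb E_\zeta[\tau]=O(\psi_\zeta(\delta))$ as $\delta\to0$. Hence $\mathrm{OPT}_\delta(\zeta)=\Theta(\psi_\zeta(\delta))$, with constants depending on $\zeta$.*

**Remarks.** (1) The failure of the logarithmic rate is not caused by rare long runs. By Lemma 14, in both models and on every nontrivial instance, $\tau$ exceeds a constant multiple of $L^3$ with probability tending to one.

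(2) The rates stay the same if a round may sample any set of disjoint pairs. Such a round can be simulated by at most $M$ of our rounds.

## 5 Examples

**Example 7 (Cyclic markets).** Let $M=K$, with indices modulo $K$. Let $p_i$ rank $a_i\succ a_{i+1}\succ\cdots$, and let $a_k$ rank $p_k\succ p_{k+1}\succ\cdots$. First choices are mutual, so $\{(p_i,a_i)\}$ is the unique stable matching. Under two-sided learning, the pair $(p_i,a_{i+d})$ has two objectors, with gaps $d$ and $K-d$.

- For $K=2$, both gaps equal $1$. The rate is $\delta^{-1}$.
- For $K=3$, the gaps are $1$ and $2$. Every vertex of the runner-up graph has an outgoing arc, so there is a cycle. The rate is $L^5$.
- For $K\ge4$, every pair has $r(x)\ge2$, and no pair has gaps $1$ and $2$. So no vertex has both an incoming and an outgoing arc. The rate is $L^3$.

**Example 8 (One swap).** Consider one-sided learning with $M=K=3$. Let $p_i$ and $a_i$ be mutual first choices for $i=1,2$, and let $a_3$ rank $p_1\succ p_3\succ p_2$. The unique stable matching has $\mathcal B(m)=\{(p_1,a_3)\}$. The rate is $L^3$ if $p_1$ ranks $a_1\succ a_2\succ a_3$, and $\delta^{-2}$ if it ranks $a_1\succ a_3\succ a_2$.

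**Example 9 (Standard instances).** Best-arm identification is the case $M=1$, $K\ge2$. It always has class IV, so it costs $\Theta(\delta^{-2})$.

The three $5\times5$ test markets of [11] also have polynomial rates under two-sided learning. In `Distinct`, first choices are mutual and $(p_5,a_1)$ has gaps $1$ and $1$, so the rate is $\delta^{-1}$. In `Serial` and `SPC`, the pairs $(p_1,a_2)$ and $(p_1,a_3)$ respectively have one objector with gap $1$, so the rate is $\delta^{-2}$.

## 6 Conclusion

For Gaussian markets, the logarithmic guarantees of [11] cannot be extended to a platform that collects only sample-mean rankings. The optimal expected sample complexity takes one of four orders, which can be read from the preference lists. Exact leading constants remain open. So does the classification for discrete rewards, where our density estimates do not apply.

## References

[1] A. Athanasopoulos, A.-M. George, C. Dimitrakakis. Probably correct optimal stable matching for two-sided markets under uncertainty. arXiv:2501.03018, 2025.

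[2] A. Athanasopoulos, A.-M. George, C. Dimitrakakis. Probably correct optimal stable matching under two-sided uncertainty. arXiv:2607.04824, 2026.

[3] E. Bampis, K. Dogeas, T. Erlebach, N. Megow, J. Schlöter, A. Trehan. Competitive query minimization for stable matching with one-sided uncertainty. APPROX, 2024.

[4] M. D. Donsker, S. R. S. Varadhan. Asymptotics for the Wiener sausage. *Comm. Pure Appl. Math.* 28, 1975.

[5] W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley, 1971.

[6] H. Hosseini, S. Roy, D. Zhang. Putting Gale & Shapley to work: guaranteeing stability through learning. NeurIPS, 2024.

[7] L. T. Liu, H. Mania, M. I. Jordan. Competing bandits in matching markets. AISTATS, 2020.

[8] L. W. Liu, Z. Wang, J. Etesami, S. Li. Islands of stability: tractable lattice structures for no-regret learning of super-stable matchings. arXiv:2611.37236, 2026.

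[9] D. Maran, F. Bacchiocchi, F. E. Stradi, M. Castiglioni, N. Gatti, M. Restelli. Bandits with ranking feedback. NeurIPS, 2024.

[10] P. Mörters, Y. Peres. *Brownian Motion*. Cambridge University Press, 2010.

[11] T. Pagare, A. Bandyopadhyay, S. Juneja. Optimal algorithms for bandit learning in matching markets. arXiv:2509.14466, 2025.

[12] A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34, 1973.

[13] D. Slepian. The one-sided barrier problem for Gaussian noise. *Bell System Tech. J.* 41, 1962.

# Appendix

## A Outline

- Appendix B proves the lower bounds, Theorems 3 and 5.
- Appendix C proves that $\mathtt{RS}$ is $\delta$-correct.
- Appendix D bounds its expected stopping time, which completes Theorems 4 and 6.

We draw all rewards in advance and call $(Y^u_x(n))_{u,x,n}$ the *table*. The randomness of the algorithm is a *seed* independent of the table. Throughout, $W$ is a standard Brownian motion. The sequences $(Y^u_x(n)-\theta^u_x)_{n\ge1}$ are independent, and each has the law of $(W(1/n))_{n\ge1}$. Indeed, both are centered Gaussian with covariance $1/\max(n,n')$. We write $\Delta$ for the smallest difference between two means of one agent in $\zeta$.

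## B Lower Bound

### B.1 Tools

**Lemma 10.** *Let $\alpha,\beta,t>0$ and $0<w\le1$. Then:*

1. $\mathbb P(-\alpha<W<\beta\text{ on }[0,t])\ge\sin\!\big(\tfrac{\pi\alpha}{\alpha+\beta}\big)\exp\!\big(-\tfrac{\pi^2t}{2(\alpha+\beta)^2}\big)$.
2. $\mathbb P(-w<W<1\text{ on }[0,1])\ge e^{-5}w$.
3. $\mathbb P(|W(1/n)|<w\text{ for all }n\ge1)\ge e^{-8/w}$.

*Proof.* For (1), stop the martingale $\sin\big(\frac{\pi(W(s)+\alpha)}{\alpha+\beta}\big)\exp\big(\frac{\pi^2s}{2(\alpha+\beta)^2}\big)$ at the earlier of $t$ and the exit time from $(-\alpha,\beta)$. It vanishes on exit, and the sine is at most one. Part (2) follows from (1), since $\sin(\pi w/(1+w))\ge w$ and $\pi^2/2<5$.

For (3), let $q=\lceil1/w\rceil-1$. By (1), $|W|<w$ on $[0,1/(q+1)]$ with probability at least $e^{-\pi^2/(8w)}$. Now reveal $W(1/n)$ for $n=q,\dots,1$. The increment $W(1/n)-W(1/(n+1))$ has variance between $1/(2n^2)$ and $1/n^2$. Since $nw\le1$, its density on $[-2w,2w]$ is at least $ne^{-4}/\sqrt{2\pi}$. So each step stays in $(-w,w)$ with conditional probability at least $e^{-5}nw$. The product of these bounds is $e^{-5q}q!\,w^q\ge e^{-6/w}$, because $w^{-q}/q!\le e^{1/w}$. Finally, $6+\pi^2/8<8$. ∎

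**Lemma 11.** *Suppose that the instances $\zeta'$ and $\lambda$ differ only in the means of one pair $x$, by a vector of squared length $D$. If $m\notin\mathcal M_\lambda$, then every $\delta$-correct algorithm satisfies, for all $n\ge0$,*
$$
\mathbb P_{\zeta'}(\tau<\infty,\ \hat m=m,\ N_x\le n\text{ at time }\tau)\le(\delta e^{nD})^{1/2}.
$$

*Proof.* The event is determined by the seed, the rewards of the other pairs, and the first $\lfloor n\rfloor$ samples of $x$. On these data, the likelihood ratio of $\zeta'$ to $\lambda$ has second moment $e^{\lfloor n\rfloor D}$ under $\lambda$. The event has probability at most $\delta$ under $\lambda$. Apply the Cauchy–Schwarz inequality. ∎

The *quiet run* of an algorithm is its run when every report agrees with the true orders of $\zeta$. It depends only on the seed. Let $\rho_m(N)$ be the probability that the quiet run stops within $N$ rounds and announces $m$.

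By Lemma 10(1), all entries of the table are within $\Delta/2$ of their means with some probability $p_0=p_0(\zeta)>0$. On that event the actual run is the quiet run. So the quiet run announces an unstable matching with probability at most $\delta/p_0$, and
$$
\mathbb E_\zeta[\tau]\ge p_0N\Big(1-\frac\delta{p_0}-\sum_{m\in\mathcal M_\zeta}\rho_m(N)\Big).\tag{1}
$$

### B.2 The polynomial rates

**Lemma 12.** *Let $m\in\mathcal M_\zeta$, and let $x\in\mathcal B(m)$ have $r(x)=1$ and $j$ objectors. Every $\delta$-correct algorithm has $\rho_m(N)\le\delta(\pi\sqrt N)^j$ for all $N\ge1$.*

*Proof.* For large $A$, define an instance $\lambda_A$ as follows. Multiply all means of $\zeta$ by $A$. Then, for each objector $u$ of $x$, reset the mean of $x$ to exceed that of $z^u_0$ by $1/A$. The pair $x$ blocks $m$ in $\lambda_A$. Since $x=z^u_1$, no comparison other than that of $x$ with $z^u_0$ has changed.

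Fix a seed whose quiet run announces $m$ within $N$ rounds. The run under $\lambda_A$ coincides with it if, at each count vector of the quiet run, the sample means are ordered as in $\zeta$. As $A\to\infty$, the unchanged comparisons all satisfy this with probability tending to one.

Consider an objector $u$ and the rounds $t$ after which the counts $s_t$ of $z^u_0$ and $s'_t$ of $x$ are both positive. Put
$$
D_t=Y^u_{z^u_0}(s_t)-Y^u_x(s'_t)+1/A,\qquad v_t=1/s_t+1/s_t'\in[2/N,2].
$$
Counts never decrease, so $(D_t)$ is centered Gaussian with covariance $\min(v_t,v_{t'})$. It thus has the law of $(W(v_t))$. As $A\to\infty$, the probability that all $D_t$ exceed $1/A$ tends to
$$
\mathbb P(W(v_t)>0\ \forall t)\ge\mathbb P(W>0\text{ on }[2/N,2])=\frac1\pi\arcsin\frac1{\sqrt N}\ge\frac1{\pi\sqrt N}.
$$
The equality is the arcsine law for the last zero of $W$ [10]. Different objectors have independent rewards. Integrating over the seed and applying Fatou's lemma gives $\delta\ge\rho_m(N)(\pi\sqrt N)^{-j}$. ∎

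### B.3 The rate $L^5$

**Lemma 13.** *Suppose that the runner-up graph of $m\in\mathcal M_\zeta$ has a directed cycle. There is an absolute constant $c>0$ such that $\rho_m(cL^5)\to0$ as $\delta\to0$, uniformly over $\delta$-correct algorithms.*

*Proof.* For an integer $\ell\ge1$ chosen below, set
$$
h=\ell^{-1},\qquad h'=\ell^{-2},\qquad t_s=2^s\ell^3\ \ (s=0,1,2),\qquad N=L\ell^4/26 .
$$

*Step 1: some ruler is used up.* For $x$ on the cycle, let $x^+$ be its successor. Let $A_x$ be the set of seeds whose quiet run announces $m$ within $N$ rounds and satisfies, at all times,
$$
N_x>t_1\ \Longrightarrow\ N_{x^+}>t_1 .\tag{2}
$$
Every quiet run satisfies (2) for some $x$ on the cycle. Take a pair whose count never exceeds $t_1$ if there is one, and otherwise the last pair whose count does. Hence $\rho_m(N)\le\sum_x\mathbb P(A_x)$.

Fix $x$. It has an outgoing and an incoming arc, so its two agents $u,v$ satisfy $x=z^u_2=z^v_1$ and $x^+=z^u_1$. Below, $z_s$ stands for $z^u_s$ with $s\le2$ or for $z^v_s$ with $s\le1$, and $Y$ is that agent's sample mean for this pair.

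*Step 2: an event that reproduces the quiet run.* Let $\zeta'$ have the same orders as $\zeta$, with mean $-sh'$ for each $z_s$. All other means are nonzero multiples of $4$. Let $F$ be the following event on the table.

- For $z_0$, we have $-h'/4<Y(n)<1$ for all $n$.
- For $z_s$ with $s\ge1$, we have
$$
\begin{aligned}
|Y(n)+sh|&<h/4 &&\text{for }n\le t_{s-1},\\
-(s+\tfrac14)h<Y(n)&<-(s-\tfrac14)h' &&\text{for }t_{s-1}<n\le t_s,\\
|Y(n)+sh'|&<h'/4 &&\text{for }n>t_s.
\end{aligned}
$$
- All other sample means stay within distance less than $1$ of their means.

On $F$, the middle bounds hold for all $n$. So every comparison agrees with $\zeta$, except possibly that of $x^+$ with $x$ by agent $u$. There are two cases for that comparison.

- If $N_x\le t_1$, then $Y^u_x<-\frac74h<-\frac54h<Y^u_{x^+}$.
- If $N_x>t_1$ and (2) holds, then $Y^u_x<-\frac74h'<-\frac54h'<Y^u_{x^+}$.

By induction on the rounds, when $F$ occurs and the seed is in $A_x$, the run is the quiet run.

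*Step 3: the probability of $F$.* Fix $z_s$ with $s\ge1$ and write $Y(n)=-sh'+W(1/n)$. Let $\phi$ equal $0$ on $[0,1/t_s]$, equal $-s(h-h')$ on $[1/t_{s-1},1]$, and be linear in between. The middle interval has length $1/t_s$, so $\int_0^1\dot\phi^2\le4h^2t_s\le16\ell$. The three conditions on $Y$ hold if $V=W-\phi$ satisfies:

- (a) $|V|<h'/16$ on $[0,1/t_s]$;
- (b) $-h/16<V-V(1/t_s)<h'/16$ on $[1/t_s,1/t_{s-1}]$;
- (c) $|V(1/n)-V(1/t_{s-1})|<h/8$ for all $n\le t_{s-1}$.

Let $\mathcal V$ be the set of paths satisfying (a)–(c). For a standard Brownian motion, these three events are independent. By Lemma 10(1), (a) has probability at least $e^{-16\pi^2\ell}$ and (b) has probability at least $\ell^{-1}e^{-64\pi^2/\ell}$. By Lemma 10(3) with $w=h/16$, (c) has probability at least $e^{-128\ell}$.

By the Cameron–Martin formula [10], the density of the law of $W$ with respect to the law of $W-\phi$ has second moment $\exp(\int_0^1\dot\phi^2)$ under the latter. Cauchy–Schwarz gives
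$$
\mathbb P(W-\phi\in\mathcal V)\ge\mathbb P(W\in\mathcal V)^2e^{-16\ell}.
$$
Lemma 10(2) covers the remaining conditions of $F$. By independence, $\mathbb P_{\zeta'}(F)\ge c_1e^{-C_1\ell}$, where $C_1$ is absolute and $c_1>0$ depends only on $M$ and $K$. Now choose $\ell=\lfloor L/(8C_1)\rfloor$.

*Step 4: change of measure.* Obtain $\lambda$ from $\zeta'$ by resetting both means of $x$ to $h'$. Then $x$ blocks $m$, and $D=(3h')^2+(2h')^2=13\ell^{-4}$. Thus $ND=L/2$, and Lemma 11 gives
$$
\mathbb P(A_x)\,\mathbb P_{\zeta'}(F)\le e^{-L/4}.
$$
Hence $\mathbb P(A_x)\le e^{-L/8}/c_1\to0$. Since $N\ge cL^5$ for small $\delta$, the lemma follows. ∎

### B.4 The rate $L^3$

To avoid losing the factor $p_0$ in (1), we now account for the early reports that disagree with the true orders.

**Lemma 14.** *In either learning model, let $\zeta$ be nontrivial and let $A$ be a real number with $0<A\le2^{-22}H(\zeta)$. Then $\mathbb P_\zeta(\tau\le AL^3)\to0$ as $\delta\to0$, uniformly over $\delta$-correct algorithms.*

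*Proof.* Fix $m\in\mathcal M_\zeta$, $x\in\mathcal B(m)$ and $\kappa>0$ with $\kappa\ge r(x)-1$. We claim that the event
$$
E=\Big\{\tau<\infty,\ \hat m=m,\ N_x\le\frac{2^{-22}L^3}{\kappa^2r(x)^2}\text{ at time }\tau\Big\}
$$
has probability tending to zero, uniformly over $\delta$-correct algorithms.

The claim implies the lemma. If $m$ has class I or II, take $\kappa=r(x)$ for each $x\in\mathcal B(m)$ and use $\tau\ge\sum_xN_x$. Otherwise, take a pair with $r(x)=1$ and let $\kappa^2=2^{-22}/A$. There are finitely many choices of $m$ and $x$, and an unstable matching is announced with probability at most $\delta$.

*Step 1: finitely many patterns.* Fix $\varepsilon>0$. For distinct pairs $y,y'$ of an agent $u$, the sequence $Y^u_y(n)$ almost surely never equals $\theta^u_{y'}$ and converges to a different limit. So we can choose $\gamma\in(0,\Delta/2)$ and then $n_0$ such that, with probability at least $1-\varepsilon$,
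$$
|Y^u_y(n)-\theta^u_{y'}|>\gamma\ \ \text{for all }n,\qquad |Y^u_y(n)-\theta^u_y|<\gamma\ \ \text{for all }n>n_0,\tag{3}
$$
simultaneously for all $u$ and $y\ne y'$.

Give each learning agent the *symbols* $(y,n)$, where $y$ is one of its pairs and $n\in\{1,\dots,n_0,\infty\}$. Let $S$ be the total number of symbols. A *pattern* $\sigma$ is a linear order on the symbols of each agent, in which the symbols $(y,\infty)$ are ordered as in $\zeta$. A table *follows* $\sigma$ if every comparison of $Y^u_y(n)$ with $Y^u_{y'}(n')$, for $y\neq y'$, agrees with $\sigma$. Here counts above $n_0$ are read as $\infty$.

Under (3), the table follows the pattern obtained by sorting the numbers $Y^u_y(n)$, $n\le n_0$, together with the means. If the table follows $\sigma$, the run is determined by $\sigma$ and the seed. Let $e_\sigma$ be the probability, over the seed, that this run lies in $E$. Then
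$$
\mathbb P_\zeta(E)\le\varepsilon+\sum_\sigma e_\sigma .
$$
The number of patterns does not depend on $\delta$. It remains to prove that each $e_\sigma\to0$.

*Step 2: compressing a pattern.* Let $h=512\kappa/L$, which is at most $1$ for small $\delta$. We give the symbols of each learning agent disjoint open intervals, called slots, ordered as in $\sigma$. At the same time we define an instance $\zeta'$.

Let $u$ be an objector of $x$, say $x=z^u_r$. For $0\le s\le r$, give $z^u_s$ the mean $-sh$, and give $(z^u_s,\infty)$ the slot
$$
\begin{cases}(-h/4,\ 1)&s=0,\\(-sh-h/4,\ -sh+h/4)&0<s<r,\\(-rh-1,\ -rh+h/4)&s=r.\end{cases}
$$
Consecutive slots leave a space of length $h/2$. The symbols that $\sigma$ places there all have finite counts, because $z^u_0,\dots,z^u_r$ are consecutive in the order of $u$. Give them slots of length $h/(2S)$.

All other symbols, of this agent and of the other learning agents, get slots of length $2$. Each remaining mean is the midpoint of the slot of $(y,\infty)$. All slots can be placed in a bounded interval that does not depend on $h$. The instance $\zeta'$ has the same orders as $\zeta$.

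The table follows $\sigma$ if every entry lies in its slot. Consider one sequence $Y^u_y$ under $\zeta'$. By Lemma 10, its entries with $n>n_0$ all lie in their slot with probability at least $e^{-32/h}$ in the case $0<s<r$, and at least $e^{-5}h/4$ in all other cases.

Next reveal the entries $n=n_0,\dots,1$. Each differs from the previous one by an independent Gaussian of variance $1/(n(n+1))$. The slots are bounded and have length at least $h/(2S)$. So each entry lands in its slot with conditional probability at least a constant times $h$.

At most $2\kappa$ sequences are of the case $0<s<r$. Therefore
$$
\mathbb P_{\zeta'}(\text{the table follows }\sigma)\ge c_2h^{C_2}e^{-64\kappa/h}=c_2h^{C_2}e^{-L/8},
$$
with $c_2,C_2>0$ independent of $\delta$ and of the algorithm.

*Step 3: change of measure.* Obtain $\lambda$ from $\zeta'$ by resetting the mean of $x$ to $h$ for each objector. Then $x$ blocks $m$, and $D\le2(r(x)+1)^2h^2\le8r(x)^2h^2$. The bound on $N_x$ in $E$ equals $L/(16r(x)^2h^2)$. Lemma 11 gives
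$$
e_\sigma\,c_2h^{C_2}e^{-L/8}\le\mathbb P_{\zeta'}(E)\le e^{-L/4}.
$$
Since $h$ is a constant divided by $L$, this proves $e_\sigma\to0$. ∎

### B.5 Proof of Theorems 3 and 5

If $\zeta$ has class I, then $0<H(\zeta)<\infty$, and we apply Lemma 14 with $A=2^{-22}H(\zeta)$. In the other classes we use (1).

- In class IV, Lemma 12 applies with $j=1$ to every stable matching. Take $N=(2\pi|\mathcal M_\zeta|\delta)^{-2}$.
- In class III, Lemma 12 applies with $j\le2$ to every stable matching. Take $N=(2\pi^2|\mathcal M_\zeta|\delta)^{-1}$.
- In class II, take $N=cL^5$. Lemma 13 covers the stable matchings of class II, and Lemma 12 covers the others.

In each case $\sum_m\rho_m(N)\le1/2$ for small $\delta$. So (1) gives $\mathrm{OPT}_\delta(\zeta)\ge p_0N/4$ for small $\delta$. ∎

## C Stopping Rule

Each test is passed only if certain fixed entries of the table are in a prescribed order. We bound the probability of this event on the table. The bound is therefore valid however the algorithm comes to run the test.

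Suppose that $m(R)$ is unstable in the true instance, and fix a pair $x$ that truly blocks it. Objectors, gaps and the pairs $z^u_s$ now refer to $R$ and $m(R)$. Known preferences are the same in $R$ and in the true instance, so $x\in\mathcal B(m(R))$. Every objector $u$ of $x$ has
$$
\theta^u_{z^u_0}<\theta^u_x.\tag{4}
$$

**Lemma 15.** *If $m(R)$ is unstable, the persistence test $(R,s)$ passes with probability at most $\delta_s$.*

*Proof.* Write $T=T(s)$, so that $T\ge2s$. Let $p(\alpha)$ be the probability that a random walk from $0$ with $\mathcal N(\alpha,2)$ steps is positive at all times $s,\dots,T$.

For continuous symmetric steps, the minimum over the times $0,\dots,T$ occurs at time $t$ with probability $w_tw_{T-t}$, where $w_t=\binom{2t}t4^{-t}$ [5, XII.8]. A walk that is positive on $s,\dots,T$ has its minimum before time $s$. We use that $w_t$ decreases, that $w_t\le(\pi t)^{-1/2}$, and that $\sum_{t<s}w_t=2sw_s$. This gives
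$$
p(0)\le2sw_s\,w_{T-s+1}\le\frac{2\sqrt2}{\pi}\sqrt{s/T}\le\sqrt{s/T}.
$$
The function $p$ is nondecreasing. By (4), an objector keeps $z^u_0$ above $x$ throughout the test with probability at most $p(0)$. This settles class IV.

In class III it suffices to prove the bound $p(0)^2$. If $x$ has two objectors, this follows from independence. Otherwise its objector $u$ has gap at least $2$. Let $D_t$ be the difference of the reward sums of $z^u_0$ and $z^u_1$, and let $D'_t$ be that of $z^u_1$ and $x$. Their drifts satisfy $\alpha+\beta<0$, and $\mathrm{Cov}(D_t,D'_{t'})\le0$. The test requires both walks to be positive on $s,\dots,T$.

Slepian's inequality [13] says that the probability that a Gaussian vector exceeds given thresholds in every coordinate does not decrease when its off-diagonal covariances increase, with means and variances fixed. Replacing the cross-covariances by zero bounds our probability by $p(\alpha)p(\beta)$.

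By Prékopa's theorem [12], the Gaussian measure of a translated convex set is a log-concave function of the translation. So $p$ is log-concave, and
$$
p(\alpha)p(\beta)\le p\big(\tfrac{\alpha+\beta}2\big)^2\le p(0)^2.\qquad∎
$$

**Lemma 16 (Rulers).** *Let $z,x,y_1,\dots,y_q$ be distinct pairs of one learning agent, with $\theta_z<\theta_x$. Fix counts $N',N''\ge N$, an integer $b\ge1$, and counts $t_j=t_0+jb\le\bar n$ for $0\le j\le d$. The probability that*
$$
Y_z(N')>Y_{y_1}(t_j)>\dots>Y_{y_q}(t_j)>Y_x(N'')\qquad\text{for all }j=1,\dots,d
$$
*is at most $e^{-qd}+\exp\big(-Nq^2b/(35\bar n^2)\big)$.*

*Proof.* Let $g=q\sqrt{2\pi b}/(e^2\bar n)$. The difference $Y_z(N')-Y_x(N'')$ has negative mean and variance at most $2/N$. It exceeds $g$ with probability at most $e^{-Ng^2/4}$. This is at most the second term, since $2e^4/\pi<35$.

Now condition on $Y_z(N')$ and $Y_x(N'')$, with difference at most $g$. The required values of the $q$ rulers form a set of volume at most $g^q/q!\le(eg/q)^q$. Given the first $t_{j-1}$ rewards of each ruler, their sample means at count $t_j$ are independent Gaussians with standard deviation $\sqrt b/t_j$. Their joint density is at most $(\bar n/\sqrt{2\pi b})^q$. So each of the $d$ conditions holds with conditional probability at most $e^{-q}$. ∎

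**Lemma 17.** *If $m(R)$ is unstable, the squeeze test $(R,n)$ passes with probability at most $\delta_n$.*

*Proof.* Since $R$ has class I or II, the pair $x$ has an objector $u$ with gap at least $2$. In each model we show that Lemma 16, with $z=z^u_0$, gives the bound $2e^{-\Lambda}\le\delta_n$.

*One-sided learning.* Let $x\in G_q$. When stage $q$ begins, none of $z^u_1,\dots,z^u_q$ has been raised, and all of them have been rulers in every earlier stage. So their counts are equal. Since $q<K\le\Lambda$, their common count at the end of the stage is at most
$$
n+\sum_{q'=q,2q,4q,\dots}\frac{2\Lambda b}{q'}\le\frac{5\Lambda b}q .
$$
While they are sampled, $z^u_0$ and $x$ have fixed counts of at least $N^{(q)}$. Apply Lemma 16 with $d=\lceil\Lambda/q\rceil$, $\bar n=5\Lambda b/q$ and $N=N^{(q)}$.

*Two-sided learning.* Take a pass in which $z^u_2$ precedes $z^u_1$. After $z^u_2$ has been raised, $z^u_1$ receives $\Lambda b$ samples. If the test passes, its sample mean lies between $Y^u_{z^u_2}(N)$ and $Y^u_{z^u_0}(N)$ during all of them. The last report of the pass gives $Y^u_x(N)\le Y^u_{z^u_2}(N)$. Apply Lemma 16 with $q=1$, $y_1=z^u_1$, $d=\Lambda$ and $\bar n=2MK\Lambda b$. ∎

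Each profile has exactly one test for each starting count. By Lemmas 15 and 17, $\mathtt{RS}$ errs with probability at most $Q\sum_{n\ge1}\delta_n<\delta$.

## D Sample Complexity

Assume $L\ge1$, and let $C$ denote constants that depend only on $\zeta$. Let $J\ge1$ be the first count from which on all entries of the table are at distance less than $\Delta/2$ from their means. A union bound gives $\mathbb P(J>t)\le Ce^{-t\Delta^2/8}$. So $J$ has all moments, and for every fixed $k$,
$$
\mathbb E\big[(LJ)^k\,\mathbf 1\{J>n_1\}\big]\to0\qquad\text{as }\delta\to0.\tag{5}
$$
Once all counts are at least $J$, every report equals the true profile.

We have $\Lambda_n\le CLn$. By the schedules, an iteration that starts at count $n$ ends with all counts at most $C\Lambda_n^5n\le f(n)$, where $f(n)=CL^5n^6$. An iteration that starts below $n_1$ and does not stop increases the count by exactly one. Define
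$$
J'=\begin{cases}J&\text{if }J\le n_1,\\ f(J)&\text{if }J>n_1.\end{cases}
$$
Then either $\mathtt{RS}$ stops with all counts at most $J'$, or it starts an iteration at some count $s\in[J,J']$.

*Classes III and IV.* From count $s$ on, no squeeze test is run, and the persistence test that starts at $s$ passes. Hence
$$
\tau\le MK\,T(J')\le C(J')^5\psi_\zeta(\delta).
$$
By (5), $\mathbb E[(J')^5]=O(1)$. This gives $\mathbb E_\zeta[\tau]=O(\psi_\zeta(\delta))$.

*Classes I and II.* If $J>n_1$, the squeeze test that starts at $s$ passes, so $\tau\le MKf(J')$. By (5), this case contributes $o(1)$ to the expectation.

If $J\le n_1$, the algorithm stops no later than the end of the squeeze test of the true profile that starts at $n_1$. The sampling before this test takes $O(\sqrt L)$ rounds. In the test, $\Lambda=(1+o(1))L$, and the initial value of $b$ is $1$ for small $\delta$.

Under two-sided learning, the first pass ends at a common count $O(L^3)$. A second pass has $b=O(L^2)$ and ends at a common count $O(L^5)$. This proves Theorem 6.

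Under one-sided learning, a pair $x\in G_q$ has $q\ge r(x)/2$, so raising it takes at most $14000\Lambda^3/r(x)^4+1$ rounds. Raising the matched pairs takes at most the sum of these bounds again. The rulers take $O(\Lambda)$ rounds. The total is at most $(28000+o(1))H(\zeta)L^3$, and $28000<2^{15}$. This proves Theorem 4. ∎
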